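\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\def\bs{\boldsymbol}
\def\YY{\mathcal{Y}}
\def\Poiss{\mathop{\mathrm{Poiss}}\nolimits}
\def\per{\mathop{\mathrm{per}}\nolimits}
\def\Ex{\mathop{\mathbb{E}}\nolimits}
\def\Pr{\mathop{\mathbb{P}}\nolimits}
\def\DTV{d_{\rm TV}}
\def\ropt{\rho_{\rm opt}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf Dimension-Free Poisson Envelopes for Marked Bernoulli Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let independent trials succeed with probabilities $p_i \le p_*$ having finite sum $\lambda$, and let each success leave a random mark whose distribution depends on the trial. We study the infimum $\ropt$ of the maximal density ratio between the law of the resulting point pattern and the law of a Poisson process, taken over all intensities. For finitely many marks, let $p_{ij}$ be the probability that trial $i$ leaves mark $j$, $\lambda_j := \sum_i p_{ij}$ and $\Delta := \sum_{i,j} p_{ij}^2/\lambda_j$. We prove that $\log \ropt \le \Delta/(2(1-p_*)^2)$ if $p_* < 1$, and that $\log \ropt \ge (\sqrt{2}-1)\Delta$ if all $\lambda_j \ge 1$. The quotient $\log(\ropt)/\Delta$ tends to $1/2$ as $p_* \to 0$ and $\min_j \lambda_j \to \infty$, uniformly in the number of marks. Without any condition on $p_*$ we obtain $\log \ropt \le (\Delta/2) \log(\lambda/\Delta) + 190 \Delta$, where the factor $1/2$ is best possible. The upper bounds hold on arbitrary mark spaces, and they are false for the Poisson process with matching mean.
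\end{abstract}


\section{Introduction and main results}

Let $Z_1, Y_1, Z_2, Y_2, \ldots$ be independent random variables, where $Z_i \in \{0,1\}$ has mean $p_i \in [0,1]$, and the ``mark'' $Y_i$ has distribution $P_i$ on a measurable space $\YY$. We assume throughout that
\[
	0 \ < \ \lambda := \sum_{i \ge 1} p_i \ < \ \infty ,
\]
and we write $p_* := \max_{i \ge 1} p_i$. Someone who sees the marks of the successful trials, but not which trial left which mark, observes the point process
\[
	\xi \ := \ \sum_{i \ge 1} Z_i \, \delta_{Y_i} .
\]
Its distribution is denoted by $Q$. If $\YY$ is a single point, $Q$ is a Poisson binomial distribution, and for finite $\YY$ it is a Poisson multinomial distribution.

The mean of $\xi$ is the measure $\Lambda := \sum_{i \ge 1} \Lambda_i$ with $\Lambda_i := p_i P_i$. We fix densities $f_i = d\Lambda_i/d\Lambda \ge 0$ such that $\sum_{i \ge 1} f_i \equiv 1$, and we define
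\[
	\Delta \ := \ \sum_{i \ge 1} \int f_i^2 \, d\Lambda \ \in \ (0,\lambda] .
\]
If a point at $y$ is attributed to trial $i$ with probability $f_i(y)$, then $\Delta$ is the expected number of correct attributions. Without marks, $\Delta = \lambda^{-1} \sum_{i} p_i^2$ is the quantity in the bound of \citet{BH}. For $\YY = \{1,\ldots,d\}$ it equals $\sum_{i,j} p_{ij}^2/\lambda_j$ with $p_{ij} := \Lambda_i(\{j\})$ and $\lambda_j := \Lambda(\{j\})$.

Let $\Poiss_M$ be the law of a Poisson process with finite intensity measure $M$. For finite $\YY$, \citet{Barbour} bounded the total variation distance $\DTV(Q,\Poiss_\Lambda)$ by $(1/2 + \log^+(2\lambda)) \Delta$, and \citet{Roos1999} replaced the logarithmic factor with $8.8$. For general $\YY$, \citet{Roos2017} showed that
\begin{equation}
\label{ineq:Roos}
	\DTV(Q,\Poiss_\Lambda) \ \le \ 7.8 \, \Delta' ,
	\quad\text{where}\quad
	\Delta' := \sum_{i \ge 1} \int f_i \min(f_i,p_i) \, d\Lambda \ \le \ \Delta .
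\end{equation}
None of these constants depends on the number of marks.

\paragraph{Main results.}
Total variation says little about rare events. These are controlled by the maximal density ratio $\rho(Q,P)$, the smallest $\rho \in [1,\infty]$ such that $Q(E) \le \rho P(E)$ for all events $E$. In the unmarked case, \citet{DW} proved that
\[
	\rho(Q,\Poiss_\lambda) \ \le \ (1 - p_*)^{-1} ,
	\quad\text{and}\quad
	\log \rho(Q,\Poiss_\lambda) \ \le \ \Delta \quad\text{if} \ \lambda \le 1 .
\]
By sufficiency, such bounds remain true when all $P_i$ coincide; see Section~3.2 of \citet{DSW}, and \citet{Borisov} for related Poissonization inequalities. For different $P_i$, however, $\rho(Q,\Poiss_\Lambda)$ can be arbitrarily large while $\Delta$ and $p_*$ are arbitrarily small (Remark~\ref{rem:mean}).

But in order to bound probabilities, or to simulate $\xi$ by rejection sampling, any Poisson process will do. So we ask for the size of
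\[
	\ropt \ := \ \inf_M \, \rho(Q,\Poiss_M) ,
\]
the infimum being taken over all finite measures $M$ on $\YY$. An analogous optimization, over the rate of a gamma distribution which dominates a beta distribution, appears in \citet{DSW}. We are not aware of earlier work on $\ropt$. It turns out that a slight increase of the intensity, placed where the marks are informative about the trials, yields a bound in terms of $\Delta$ on any mark space.

\begin{Theorem}
\label{thm:upper}
Suppose that $p_* < 1$. Let $M$ be the measure with density
\[
	w \ := \ 1 + \sum_{i \ge 1}
		\min \Bigl( \frac{f_i^2}{2(1-p_i)^2}, \frac{p_i f_i}{1 - p_i} \Bigr)
\]
with respect to $\Lambda$. Then
\[
	\log \rho(Q,\Poiss_M) \ \le \ M(\YY) - \lambda
	\ \le \ \min \Bigl( \frac{\Delta}{2(1-p_*)^2}, \, \sum_{i \ge 1} \frac{p_i^2}{1-p_i} \Bigr) .
\]
\end{Theorem}

The next result limits what any other intensity can achieve. For $t > 0$ let
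\[
	\gamma(t) \ := \ \frac{\lfloor t \rfloor + (t - \lfloor t \rfloor)^2}{t} .
\]
Then $\gamma(t) = t$ for $t \le 1$, whereas $\gamma(t) \ge \max \bigl( 2\sqrt{2} - 2, 1 - 1/(4t) \bigr)$ for $t \ge 1$.

\begin{Theorem}
\label{thm:lower}
Let $B_1,\ldots,B_d$ be disjoint measurable subsets of $\YY$ with $\lambda_j := \Lambda(B_j) > 0$, and let $p_{ij} := \Lambda_i(B_j)$. Then
\[
	\log \ropt \ \ge \ \frac{1}{2} \sum_{j=1}^d \gamma(\lambda_j)
		\sum_{i \ge 1} \frac{p_{ij}^2}{\lambda_j} .
\]
\end{Theorem}

Thus every Poisson multinomial distribution with $p_* < 1$ and $\min_j \lambda_j \ge 1$ satisfies
\[
	(\sqrt{2} - 1) \Delta \ \le \ \log \ropt \ \le \ \frac{\Delta}{2(1-p_*)^2} ,
\]
and, uniformly in $d$ and in the size of $\Delta$,
\[
	\frac{\log \ropt}{\Delta} \ \to \ \frac{1}{2}
	\quad\text{as} \ p_* \to 0 \ \text{and} \ \min_j \lambda_j \to \infty .
\]
In the unmarked case, $\log \ropt$ lies between $\sqrt{2} - 1$ and $(1-p_*)^{-2}$ times $\min(1,\lambda)\Delta$ for all $\lambda$. If there are many marks with small means $\lambda_j$, our upper and lower bounds may differ in order of magnitude, and we leave the exact order in that situation open.

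The factor $(1-p_*)^{-2}$ in Theorem~\ref{thm:upper} is too pessimistic for large success probabilities. The correct dependence is logarithmic.

\begin{Theorem}
\label{thm:log}
{\bf (a)} If $p_* < 1$, then
\[
	\log \ropt \ \le \ \sum_{i \,:\, p_i > 0} \Bigl(
		\frac{- \log(1-p_i)}{2p_i} \int f_i^2 \, d\Lambda
		+ 188 \int \frac{f_i^3}{1 - p_i + f_i} \, d\Lambda \Bigr) .
\]
{\bf (b)} For arbitrary $p_i \in [0,1]$,
\[
	\log \ropt \ \le \ \frac{\Delta}{2} \log \frac{\lambda}{\Delta} + 190 \, \Delta .
\]
\end{Theorem}

Both bounds come with explicit intensities $M$. The constants $188$ and $190$ are crude, but the leading terms cannot be improved.

\begin{Remark}[Sharpness]
\label{rem:sharp}
Take $d$ groups of $m$ trials with common success probability $p$, where $\ell := mp$ is a positive integer, and mark each success with the number of its group. Then $\lambda = dmp$ and $\Delta = dp$. Consider the event that every mark occurs exactly $\ell$ times. A Poisson variable is most likely to equal $\ell$ when its mean is $\ell$, so
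\[
	\ropt \ \ge \ K^d
	\quad\text{with}\quad
	K \ := \ \binom{m}{\ell} p^\ell (1-p)^{m-\ell} \Big/ \frac{e^{-\ell} \ell^\ell}{\ell!} .
\]
For fixed $d$ and $p < 1$, Stirling's formula yields $d \log K \to -(d/2) \log(1-p)$ as $m \to \infty$, and the bound in part~(a) has the same limit. For $p = 1$ we have $K \ge \sqrt{2\pi m}$, that is, $\log \ropt \ge (\Delta/2) \log(2\pi\lambda/\Delta)$. Hence a factor of order $\log \lambda$, which is superfluous in Barbour's total variation bound, is unavoidable here if $p_*$ is unrestricted.
\end{Remark}

\begin{Remark}[Matching the mean]
\label{rem:mean}
In the previous example let $p < 1$ and $d \ge 2$, and replace each mark by $0$ with probability $1 - 1/d$, independently. Now $\Delta = (2 - 1/d)p$, so $\log \ropt \le p/(1-p)^2$ for all $d$ and $m$. But the event that each of the marks $1,\ldots,d$ occurs $\ell$ times and $0$ does not occur is $K^d$ times as likely under $Q$ as under $\Poiss_\Lambda$. Therefore
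\[
	\liminf_{m \to \infty} \, \rho(Q,\Poiss_\Lambda) \ \ge \ (1-p)^{-d/2} .
\]
So $\rho(Q,\Poiss_\Lambda)$ is not bounded in terms of upper bounds for $\Delta$ and $p_*$, even if all $\lambda_j$ are large. Part~(b) of Theorem~\ref{thm:log} fails for $\Poiss_\Lambda$, too: fix $m$ with $K > 1$ and let $d \to \infty$.
\end{Remark}

\begin{Remark}[Total variation distance]
Theorem~\ref{thm:upper} is equivalent to the pointwise bound $r(\xi) \le \exp \bigl( \int \log w \, d\xi \bigr)$ for the density $r := dQ/d\Poiss_\Lambda$. Since $w \ge 1$, it implies that
\[
	\DTV(Q,\Poiss_\Lambda) \ = \ \Ex \bigl( 1 - 1/r(\xi) \bigr)^+
	\ \le \ \int \log w \, d\Lambda \ \le \ M(\YY) - \lambda .
\]
For $p_* \le 1/2$ the right hand side is at most $2\Delta'$, so in this range Theorem~\ref{thm:upper} contains \eqref{ineq:Roos}. \citet{Roos2017} gives a second bound, which can be better than ours when it is small.
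\end{Remark}

\begin{Remark}[Samples of fixed size]
Let $p_1 = \cdots = p_n = 1$ and $p_i = 0$ for $i > n$. Then $\Delta = 1 + n^{-1} \sum_{i=1}^n \chi^2(P_i,\bar{P})$ with $\bar{P} := n^{-1} \sum_{i=1}^n P_i$. A Poisson process has exactly $n$ points with probability at most $(2\pi n)^{-1/2}$. Hence, with $M$ from the proof of Theorem~\ref{thm:log}~(b), the law of the empirical distribution of $Y_1,\ldots,Y_n$ is at most
\[
	(2\pi n)^{-1/2} \, e^{190 \Delta} \, (n/\Delta)^{\Delta/2}
\]
times the corresponding law for an i.i.d.\ sample from $M/M(\YY)$. The $\chi^2$-divergence between the randomly permuted sample and an i.i.d.\ sample from $\bar{P}$ was bounded by \citet{HNW}.
\end{Remark}

Section~\ref{sec:Aux} expresses the density of $Q$ as a rectangular permanent and derives upper and lower bounds for such permanents. The three theorems are deduced from these in Section~\ref{sec:Proofs}.


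\section{Auxiliary results}
\label{sec:Aux}

\subsection{The density of $Q$}

Let $A = (a_{si})$ be a nonnegative matrix with rows $s = 1,\ldots,k$, where $k \ge 0$, and columns $i \in I \subset \mathbb{N}$. For nonnegative numbers $\bs{c} = (c_i)_{i \in I}$ we define
\[
	\per(A,\bs{c}) \ := \ \sum_{\sigma} \, \prod_{s=1}^k a_{s\sigma(s)}
		\prod_{i \in I \setminus \{\sigma(1),\ldots,\sigma(k)\}} c_i ,
\]
where $\sigma$ runs through the injective maps from $\{1,\ldots,k\}$ to $I$. This is non-decreasing in each $c_i$ and does not depend on the order of the rows. In case of $I = \mathbb{N}$ we always have $c_i \le 1$ and $\sum_i (1 - c_i) < \infty$. Then $\prod_{i > n} c_i \to 1$, so $\per(A,\bs{c})$ is the limit of the corresponding quantities for the first $n$ columns.

Let $dM = w \, d\Lambda$ with a bounded function $w \ge 1$. For $\bs{y} \in \YY^k$ let $A(\bs{y})$ be the matrix with entries $f_i(y_s)/w(y_s)$. If we sum over all sets of $k$ successful trials and list each set in all $k!$ orders, we obtain for any event $E$
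\begin{equation}
\label{eq:density}
	Q(E) \ = \ \sum_{k \ge 0} \frac{1}{k!} \int_{\YY^k}
		1_E \Bigl( \sum_{s=1}^k \delta_{y_s} \Bigr)
		\per \bigl( A(\bs{y}), \bs{1} - \bs{p} \bigr) \, M^{\otimes k}(d\bs{y}) ,
\end{equation}
where $\bs{1} - \bs{p} := (1 - p_i)_{i \ge 1}$. The same formula with $e^{-M(\YY)}$ in place of the permanent gives $\Poiss_M(E)$.

\subsection{A recursion for permanents}

For $a \ge 0$ and $x > 0$ let
\[
	T_a(x) \ := \ \min_{z \ge x} \, z e^{a/z}
	\ = \ \begin{cases}
		x e^{a/x} & \text{if} \ a \le x , \\
		ea & \text{if} \ a > x .
	\end{cases}
\]
This is non-decreasing in $x$, and
\begin{equation}
\label{ineq:T}
	x + a \ \le \ T_a(x) \ \le \ x + ea .
\end{equation}
For a tuple $\bs{a} = (a_1,\ldots,a_k)$ we write $T_{\bs{a}} := T_{a_k} \circ \cdots \circ T_{a_1}$.

The following induction goes back to \citet{Huber}, who used it for square matrices with entries in $\{0,1\}$; see also \citet{HL}. We adapt it to rectangular matrices by starting the recursion at $c_i$.

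\begin{Proposition}
\label{prop:recursion}
If $A$ has $k$ rows and finitely many columns $\bs{a}_i$, $i \in I$, and if all $c_i > 0$, then
\[
	\per(A,\bs{c}) \ \le \ e^{-k} \prod_{i \in I} T_{\bs{a}_i}(c_i) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:recursion}]
For $k = 0$ both sides are equal. Let $k \ge 1$, and let $x_i$ be the result of applying the first $k-1$ maps of column $i$ to $c_i$. We expand along the last row and use the induction hypothesis. For arbitrary numbers $z_i \ge x_i$ this yields
\[
	\per(A,\bs{c})
	\ \le \ e^{1-k} \sum_{i \in I} a_{ki} \prod_{l \ne i} z_l
	\ = \ e^{1-k} \Bigl( \sum_{i \in I} \frac{a_{ki}}{z_i} \Bigr) \prod_{l \in I} z_l
	\ \le \ e^{-k} \prod_{i \in I} z_i e^{a_{ki}/z_i} ,
\]
because $t \le e^{t-1}$. It remains to minimize over each $z_i$.
\end{proof}

Let $\tilde{\bs{a}}$ be the tuple $\bs{a}$ in uniformly random order, and set
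\[
	H(c,\bs{a}) \ := \ \Ex \log T_{\tilde{\bs{a}}}(c) .
\]
Taking the geometric mean of the bounds in Proposition~\ref{prop:recursion} over all orders of the rows, we get
\begin{equation}
\label{ineq:H}
	\per(A,\bs{c}) \ \le \ \exp \Bigl( -k + \sum_{i \in I} H(c_i,\bs{a}_i) \Bigr) .
\end{equation}
Averaging over orders is familiar from the proof of Br\'egman's inequality by \citet{Radha}. For recent sharp bounds of this type for square matrices, which correspond to samples of fixed size, see \citet{Nguyen} and the references therein.

We call a function $\phi : [0,1] \to [0,\infty)$ \emph{admissible for} $c \in (0,1]$ if $\phi(0) = 0$, $\phi(a)/a$ is non-decreasing in $a > 0$, and
\begin{equation}
\label{ineq:admissible}
	H(c,\bs{a}) \ \le \ c - 1 + \sum_{s=1}^k \bigl( a_s + \phi(a_s) \bigr)
	\quad\text{for all} \ k \ge 0 \ \text{and} \ \bs{a} \in [0,1]^k .
\end{equation}
The right hand side is a sum over the rows, so it can be absorbed into a Poisson intensity.

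\begin{Proposition}
\label{prop:envelope}
For each $i \ge 1$ let $\phi_i$ be admissible for some $c_i \in (0,1]$ with $c_i \ge 1 - p_i$. Suppose that $w := 1 + \sum_{i \ge 1} \phi_i(f_i)$ is bounded, and let $dM = w \, d\Lambda$. Then
\[
	\log \rho(Q,\Poiss_M) \ \le \ M(\YY) - \lambda + \sum_{i \ge 1} (c_i - 1 + p_i) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:envelope}]
Since $w \ge 1$, we have $\phi_i(f_i/w) \le \phi_i(f_i)/w$. Thus each row of $A(\bs{y}) = (a_{si})$ satisfies
\[
	\sum_{i \ge 1} \bigl( a_{si} + \phi_i(a_{si}) \bigr)
	\ \le \ \frac{1 + \sum_{i \ge 1} \phi_i(f_i(y_s))}{w(y_s)} \ = \ 1 .
\]
We apply \eqref{ineq:H} and \eqref{ineq:admissible} to the first $n$ columns and let $n \to \infty$. The $k$ rows contribute at most $k$ to the exponent, whence
\[
	\per \bigl( A(\bs{y}), \bs{1} - \bs{p} \bigr)
	\ \le \ \per \bigl( A(\bs{y}), \bs{c} \bigr)
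	\ \le \ \exp \Bigl( \sum_{i \ge 1} (c_i - 1) \Bigr)
\]
for all $k$ and $\bs{y} \in \YY^k$. Now the claim follows from \eqref{eq:density}.
\end{proof}

\subsection{The recursion in a fixed order}

Our first admissible function does not require the random order.

\begin{Proposition}
\label{prop:fixed}
For any $c \in (0,1]$, the function $\phi(a) := \min \bigl( a^2/(2c^2), (1-c)a/c \bigr)$ is admissible for $c$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:fixed}]
Let $V(x) := x - 1$ for $0 < x \le 1$ and $V(x) := \log x$ for $x \ge 1$. This function is increasing and continuously differentiable, and $V \ge \log$. For fixed $x \ge c$ and $t \ge 0$,
\[
	\frac{d}{dt} V(x e^{t/x}) \ = \ \min(e^{t/x}, 1/x)
	\ \le \ \min(1 + t/c^2, 1/c) .
\]
Indeed, as long as $e^{t/x} \le 1/x$, the derivative of $e^{t/x}$ is at most $1/x^2 \le 1/c^2$. Integration over $t \in [0,a]$ gives
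\[
	V(T_a(x)) \ \le \ V(x e^{a/x}) \ \le \ V(x) + a + \phi(a) .
\]
By \eqref{ineq:T}, all iterates starting from $c$ are at least $c$. So for every order of the entries,
\[
	\log T_{\bs{a}}(c) \ \le \ V(T_{\bs{a}}(c))
	\ \le \ c - 1 + \sum_{s=1}^k \bigl( a_s + \phi(a_s) \bigr) .
	\qedhere
\]
\end{proof}

\subsection{The recursion in random order}

The excess $T_a(x) - x - a$ is large when a large entry $a$ meets a small value $x$. In random order this happens rarely. In this subsection we use the abbreviations
\[
	v \ := \ \sum_{s=1}^k a_s , \qquad
	u \ := \ \sum_{s=1}^k a_s^2 , \qquad
	\tau \ := \ \sum_{s=1}^k \frac{a_s^3}{c + a_s} .
\]

\begin{Proposition}
\label{prop:random}
For $c > 0$ and $\bs{a} \in [0,\infty)^k$ with $v > 0$,
\[
	\Ex T_{\tilde{\bs{a}}}(c)
	\ \le \ c + v + \frac{u}{2} \int_0^1 \frac{dt}{c + tv} + \frac{9\tau}{c+v} .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:random}]
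As $T_0$ is the identity, we may assume that all $a_s > 0$. First we show that for $a, x > 0$ and $z := a/(x+a)$,
\begin{equation}
\label{ineq:excess}
	\frac{T_a(x) - x - a}{a} \ \le \ \frac{z}{2} + \frac{9z^2}{4} .
\end{equation}
If $t := a/x \le 1$, the left hand side equals $(e^t - 1 - t)/t \le t/2 + t^2/4$. Here $t = z + zt \le 2z$ and thus $t \le z + 2z^2$, which leads to the bound $z/2 + 2z^2$. If $a > x$, then $z > 1/2$, and the left hand side equals $e - 1/z$. In this case \eqref{ineq:excess} follows from the inequality between arithmetic and geometric means:
\[
	\frac{z}{2} + \frac{1}{2z} + \frac{1}{2z} + \frac{9z^2}{4}
	\ \ge \ \frac{1}{4} + 3 \, (9/16)^{1/3} \ > \ e .
\]

Let $S_s$ be the sum of $a_s$ and all entries preceding it in the random order. By \eqref{ineq:T}, the map $T_{a_s}$ is applied to a number $x$ with $x + a_s \ge c + S_s$. Hence \eqref{ineq:excess} implies that
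\begin{equation}
\label{ineq:sum}
	T_{\tilde{\bs{a}}}(c) \ \le \ c + v
		+ \frac{1}{2} \sum_{s=1}^k \frac{a_s^2}{c + S_s}
		+ \frac{9}{4} \sum_{s=1}^k \frac{a_s^3}{(c + S_s)^2} .
\end{equation}

For $t \ge 0$ let $\omega_s(t) := \Pr(S_s \le t)$. The entries with $S_s \le t$ form an initial segment of the order, so $\sum_s a_s \omega_s(t) \le \min(t,v)$. If $a_s \le a_{s'}$ and we swap the positions of $s$ and $s'$, the new value of $S_{s'}$ is at least the old value of $S_s$. Consequently, $\omega_s(t) \ge \omega_{s'}(t)$. For any non-decreasing function $\psi \ge 0$ this shows that
\[
	\sum_{s,s'} a_s a_{s'} \bigl( \psi(a_s) - \psi(a_{s'}) \bigr)
		\bigl( \omega_s(t) - \omega_{s'}(t) \bigr) \ \le \ 0 ,
\]
and expanding the product, as in Chebyshev's sum inequality, we find
\begin{equation}
\label{ineq:Chebyshev}
	\sum_{s=1}^k a_s \psi(a_s) \omega_s(t)
	\ \le \ \frac{\min(t,v)}{v} \sum_{s=1}^k a_s \psi(a_s) .
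\end{equation}
With $\psi(a) = a$ we obtain
\[
	\Ex \sum_{s=1}^k \frac{a_s^2}{c + S_s}
	\ = \ \int_0^\infty \frac{\sum_s a_s^2 \omega_s(t)}{(c+t)^2} \, dt
	\ \le \ \frac{u}{v} \int_0^\infty \frac{\min(t,v)}{(c+t)^2} \, dt
	\ = \ u \int_0^1 \frac{dt}{c + tv} .
\]
For the last sum in \eqref{ineq:sum} we use that $\omega_s(t) = 0$ for $t < a_s$, and that $\min(t,v)/v \le (c+t)/(c+v)$. Then \eqref{ineq:Chebyshev} with $\psi(a) = \min(a,t)^2$ yields
\begin{align*}
	\Ex \sum_{s=1}^k \frac{a_s^3}{(c + S_s)^2} \
	&= \ \int_0^\infty \frac{2 \sum_s a_s \min(a_s,t)^2 \omega_s(t)}{(c+t)^3} \, dt \\
	&\le \ \frac{2}{c+v} \sum_{s=1}^k a_s \int_0^\infty \frac{\min(a_s,t)^2}{(c+t)^2} \, dt
	\ \le \ \frac{4\tau}{c+v} ,
\end{align*}
because each of the intervals $[0,a_s]$ and $[a_s,\infty)$ contributes at most $a_s^2/(c + a_s)$ to the last integral. Inserting both estimates into \eqref{ineq:sum} completes the proof.
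\end{proof}

For $c \in (0,1]$ let
\[
	\beta(c) \ := \ \frac{1}{2} \int_0^1 \frac{dt}{c + t(1-c)} ,
\]
so $\beta(1) = 1/2$ and $\beta(c) = -\log(c)/(2(1-c))$ for $c < 1$. This function is decreasing, and the Cauchy--Schwarz inequality gives
\begin{equation}
\label{ineq:beta}
	4 \beta(c)^2 \ \le \ \int_0^1 \frac{dt}{(c + t(1-c))^2} \ = \ \frac{1}{c} .
\end{equation}

\begin{Proposition}
\label{prop:log}
For any $c \in (0,1]$, the function $\phi(a) := \beta(c) a^2 + 188 \, a^3/(c+a)$ is admissible for $c$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:log}]
Clearly $\phi(a)/a$ is non-decreasing. With $x := c + v$ and $\beta := \beta(c)$, the remaining claim reads
\[
	H(c,\bs{a}) \ \le \ x - 1 + \beta u + 188 \tau .
\]
This is obvious for $v = 0$, so let $v > 0$. By Jensen's inequality, $H(c,\bs{a}) \le \log G$ with $G := \Ex T_{\tilde{\bs{a}}}(c)$. For $t \in [0,1]$ we have $c + tv \ge \min(x,1) (c + t(1-c))$, as one sees by checking $t = 0$ and $t = 1$. Thus Proposition~\ref{prop:random} implies that
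\begin{equation}
\label{ineq:G}
	G \ \le \ x + \frac{\beta u + 9\tau}{\min(x,1)} .
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{ineq:CS}
	u^2 \ \le \ \tau \sum_{s=1}^k a_s (c + a_s) \ = \ \tau (cv + u) .
\end{equation}

\emph{Case 1: $x \le 1/7$.} By \eqref{ineq:T}, $G \le ex$, and $1 + \log x \le x - 1$ on $(0,1/7]$.

\emph{Case 2: $x \ge 1$.} By \eqref{ineq:G}, $\log G \le G - 1 \le x - 1 + \beta u + 9\tau$.

\emph{Case 3: $1/7 < x < 1$ and $u \le cv$.} Here \eqref{ineq:CS} and \eqref{ineq:beta} show that $(\beta u)^2 \le 2 c \beta^2 v \tau \le x\tau/2$. Hence
\[
	\frac{\beta u}{x} - x \beta u
	\ \le \ 2 (1-x) \frac{\beta u}{x}
	\ \le \ \frac{(1-x)^2}{3} + \frac{3 (\beta u)^2}{x^2}
	\ \le \ \frac{(1-x)^2}{3} + \frac{3\tau}{2x} .
\]
Taylor's formula gives $x + (1-x)^2/3 \le e^{x-1}$. Together with \eqref{ineq:G} we obtain
\[
	G \ \le \ e^{x-1} (1 + \beta u) + \frac{21 \tau}{2x}
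	\ \le \ e^{x-1} (1 + \beta u + 174 \tau) ,
\]
since $21 e^{1-x}/(2x) \le 73.5 \, e^{6/7} < 174$. Thus $\log G \le x - 1 + \beta u + 174 \tau$.

\emph{Case 4: $1/7 < x < 1$ and $u > cv$.} Let $c' := u/v$. Then $c < c' \le v < 1$, so $v > x/2 > 1/14$, and the pair $(c',\bs{a})$ belongs to Case~2 or Case~3. Replacing $c$ with $c'$ does not decrease $H$ and does not increase $\beta$ or $\tau$. Therefore
\[
	H(c,\bs{a}) \ \le \ H(c',\bs{a}) \ \le \ x - 1 + \beta u + 174\tau + (c' - c) .
\]
Finally, \eqref{ineq:CS} yields $\tau \ge v c'^2/(c + c') \ge v (c' - c)$, whence $c' - c \le 14\tau$.
\end{proof}

\subsection{A lower bound for sums of permanents}

A real polynomial is called stable if it has no zero whose coordinates all have positive imaginary part. Let $g$ and $h$ be stable polynomials in $N$ variables, of degree at most one in each variable, with nonnegative coefficients $g_J$ and $h_J$ for $J \subset \{1,\ldots,N\}$. Theorem~1.1 of \citet{AOG} states that for any $\bs{\alpha} \in (0,1]^N$,
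\begin{equation}
\label{ineq:AOG}
	\sum_J g_J h_J \ \ge \ \prod_{l=1}^N (1 - \alpha_l)^{1 - \alpha_l}
		\inf_{\bs{x},\bs{z} \in (0,\infty)^N}
		\frac{g(\bs{x}) h(\bs{z})}{\prod_{l=1}^N (x_l z_l/\alpha_l)^{\alpha_l}} ,
\end{equation}
where $0^0 := 1$. We need the following consequence. It is a version for partial matchings of the permanent inequality of \citet{Schrijver} and \citet{Gurvits}; see also \citet{Lelarge}. For a set $R$ of rows, $A_R$ denotes the corresponding submatrix of $A$.

\begin{Proposition}
\label{prop:Bethe}
Let $A$ be a nonnegative matrix with row sums $\theta_1,\ldots,\theta_k \le 1$ and column sums $p_i \le 1$, $i \ge 1$. Then
\[
	\sum_{R \subset \{1,\ldots,k\}} \per(A_R, \bs{1} - \bs{p}) \prod_{s \notin R} (1 - \theta_s)
	\ \ge \ \exp \Bigl( \sum_{s,i} \bigl( a_{si}^2/2 - a_{si} \bigr) \Bigr) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Bethe}]
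Both sides are limits of the corresponding expressions for the first $n$ columns, so we may assume that $A$ is finite. With one variable for each positive entry of $A$, let
\[
	g(\bs{x}) \ := \ \prod_i \Bigl( 1 - p_i + \sum_{s : a_{si} > 0} a_{si} x_{si} \Bigr) ,
	\qquad
	h(\bs{z}) \ := \ \prod_s \Bigl( 1 - \theta_s + \sum_{i : a_{si} > 0} z_{si} \Bigr) .
\]
As products of nonzero affine functions with nonnegative coefficients, $g$ and $h$ are stable. A monomial occurring in both involves each row and each column at most once, so $\sum_J g_J h_J$ is the left hand side of the assertion. The weighted inequality between arithmetic and geometric means shows that
\[
	g(\bs{x}) \ \ge \ \prod x_{si}^{a_{si}}
	\quad\text{and}\quad
	h(\bs{z}) \ \ge \ \prod (z_{si}/a_{si})^{a_{si}} .
\]
Hence for $\alpha_{si} = a_{si}$ the infimum in \eqref{ineq:AOG} is at least $1$. It remains to note that $(1-a) \log(1-a) \ge a^2/2 - a$ for $a \in [0,1]$.
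\end{proof}


\section{Proofs of the main results}
\label{sec:Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $c_i := 1 - p_i$, and let $\phi_i$ be the corresponding function from Proposition~\ref{prop:fixed}. Then $1 + \sum_i \phi_i(f_i)$ is the function $w$ of the theorem, and $w \le (1-p_*)^{-1}$. Proposition~\ref{prop:envelope} gives the first inequality. The second one follows from $M(\YY) - \lambda = \int (w - 1) \, d\Lambda$, the definition of $\Delta$, and $\int f_i \, d\Lambda = p_i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Suppose that $Q \le \rho \Poiss_M$ with $\rho < \infty$. This inequality is inherited by the distributions of the counts in $B_1,\ldots,B_d$. So we may treat a success with mark outside $\bigcup_j B_j$ as a failure and assume that $\YY = \{1,\ldots,d\}$ and $B_j = \{j\}$. Then $f_i(j) = p_{ij}/\lambda_j$. Let $w(j) := M(\{j\})/\lambda_j$.

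We cut each $\lambda_j$ into $\lfloor \lambda_j \rfloor$ pieces of size $1$ and one piece of size $\lambda_j - \lfloor \lambda_j \rfloor$. Let $s = 1,\ldots,k$ enumerate all pieces, where piece $s$ has size $\theta_s$ and belongs to the mark $y_s$. Define
\[
	F \ := \ \bigl( f_i(y_s) \bigr)_{s,i}
	\quad\text{and}\quad
	A \ := \ \bigl( \theta_s f_i(y_s) \bigr)_{s,i} .
\]
The matrix $A$ has row sums $\theta_s$ and column sums $\sum_j \lambda_j f_i(j) = p_i$.

For $R \subset \{1,\ldots,k\}$ we compare the probabilities of the single configuration $\sum_{s \in R} \delta_{y_s}$ under $Q$ and $\Poiss_M$. Formula \eqref{eq:density}, with reference measure $\Lambda$, shows that
\[
	\per(F_R, \bs{1} - \bs{p}) \ \le \ \rho \, e^{-M(\YY)} \prod_{s \in R} w(y_s) .
\]
We multiply this by $\prod_{s \in R} \theta_s \prod_{s \notin R} (1 - \theta_s)$ and sum over $R$. By Proposition~\ref{prop:Bethe},
\begin{align*}
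	\exp \Bigl( \frac{1}{2} \sum_{s,i} a_{si}^2 - \lambda \Bigr) \
	&\le \ \rho \, e^{-M(\YY)} \prod_{s=1}^k \bigl( 1 + \theta_s (w(y_s) - 1) \bigr) \\
	&\le \ \rho \, e^{-M(\YY)} \exp \Bigl( \sum_{j=1}^d \lambda_j (w(j) - 1) \Bigr)
	\ = \ \rho \, e^{-\lambda} .
\end{align*}
Thus, whatever $M$ is,
\[
	2 \log \rho \ \ge \ \sum_{s,i} a_{si}^2
	\ = \ \sum_{j=1}^d \Bigl( \sum_{s \,:\, y_s = j} \theta_s^2 \Bigr)
		\sum_{i \ge 1} \frac{p_{ij}^2}{\lambda_j^2} ,
\]
and the sum in parentheses equals $\lambda_j \gamma(\lambda_j)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:log}]
Consider numbers $c_i \in [1 - p_i, 1]$ with $\inf_i c_i > 0$, and let $M$ have the bounded density
\[
	w \ := \ 1 + \sum_{i \ge 1} \Bigl( \beta(c_i) f_i^2 + \frac{188 f_i^3}{c_i + f_i} \Bigr)
\]
with respect to $\Lambda$. Propositions~\ref{prop:envelope} and \ref{prop:log} yield
\begin{equation}
\label{ineq:final}
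	\log \rho(Q,\Poiss_M) \ \le \ \int (w - 1) \, d\Lambda + \sum_{i \ge 1} (c_i - 1 + p_i) .
\end{equation}
Part~(a) is the special case $c_i = 1 - p_i$.

For part~(b) let $\delta := \Delta/\lambda \in (0,1]$ and $c_i := \max(1 - p_i, \delta)$. Then $c_i - 1 + p_i \le \delta p_i$, so the last sum in \eqref{ineq:final} is at most $\Delta$. Furthermore, $f_i^3/(c_i + f_i) \le f_i^2$, and the inequality $\delta \log(1/\delta) \le 1 - \delta$ implies that
\[
	\beta(c_i) \ \le \ \beta(\delta) \ \le \ \frac{1}{2} \log \frac{1}{\delta} + \frac{1}{2} .
\]
Consequently,
\[
	\log \rho(Q,\Poiss_M)
	\ \le \ \Delta \Bigl( \frac{1}{2} \log \frac{\lambda}{\Delta} + \frac{1}{2} + 188 + 1 \Bigr)
	\ \le \ \frac{\Delta}{2} \log \frac{\lambda}{\Delta} + 190 \, \Delta .
	\qedhere
\]
\end{proof}


\begin{thebibliography}{99}

\bibitem[Anari and Oveis~Gharan(2017)]{AOG}
Anari, N. and Oveis~Gharan, S. (2017).
A generalization of permanent inequalities and applications in counting and optimization.
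\textit{Proc.\ 49th ACM Symposium on Theory of Computing}. Theorem numbers refer to arXiv:1702.02937.

\bibitem[Barbour(1988)]{Barbour}
Barbour, A.~D. (1988).
Stein's method and Poisson process convergence.
\textit{J.\ Appl.\ Probab.} \textbf{25A}, 175--184.

\bibitem[Barbour and Hall(1984)]{BH}
Barbour, A.~D. and Hall, P. (1984).
On the rate of Poisson convergence.
\textit{Math.\ Proc.\ Cambridge Philos.\ Soc.} \textbf{95}, 473--480.

\bibitem[Borisov(2003)]{Borisov}
Borisov, I.~S. (2003).
Moment inequalities connected with accompanying Poisson laws in Abelian groups.
\textit{Int.\ J.\ Math.\ Math.\ Sci.} \textbf{2003}(44), 2771--2786.

\bibitem[D\"umbgen et~al.(2021)]{DSW}
D\"umbgen, L., Samworth, R.~J. and Wellner, J.~A. (2021).
Bounding distributional errors via density ratios.
\textit{Bernoulli} \textbf{27}, 818--852.

\bibitem[D\"umbgen and Wellner(2020)]{DW}
D\"umbgen, L. and Wellner, J.~A. (2020).
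The density ratio of Poisson binomial versus Poisson distributions.
\textit{Statist.\ Probab.\ Lett.} \textbf{165}, 108862. arXiv:1910.03444.

\bibitem[Gurvits(2011)]{Gurvits}
Gurvits, L. (2011).
Unharnessing the power of Schrijver's permanental inequality.
arXiv:1106.2844.

\bibitem[Han and Niles-Weed(2024)]{HNW}
Han, Y. and Niles-Weed, J. (2024).
Approximate independence of permutation mixtures.
arXiv:2408.09341.

\bibitem[Huber(2006)]{Huber}
Huber, M. (2006).
Exact sampling from perfect matchings of dense regular bipartite graphs.
\textit{Algorithmica} \textbf{44}, 183--193.

\bibitem[Huber and Law(2008)]{HL}
Huber, M. and Law, J. (2008).
Fast approximation of the permanent for very dense problems.
\textit{Proc.\ 19th ACM-SIAM Symposium on Discrete Algorithms}, 681--689.

\bibitem[Lelarge(2017)]{Lelarge}
Lelarge, M. (2017).
Counting matchings in irregular bipartite graphs and random lifts.
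\textit{Proc.\ 28th ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Nguyen(2027)]{Nguyen}
Nguyen, T. (2027).
Random-order entropy bounds for permanents and two conjectures of Gurvits and Samorodnitsky.
arXiv:2612.40351.

\bibitem[Radhakrishnan(1997)]{Radha}
Radhakrishnan, J. (1997).
An entropy proof of Bregman's theorem.
\textit{J.\ Combin.\ Theory Ser.\ A} \textbf{77}, 161--164.

\bibitem[Roos(1999)]{Roos1999}
Roos, B. (1999).
On the rate of multivariate Poisson convergence.
\textit{J.\ Multivariate Anal.} \textbf{69}, 120--134.

\bibitem[Roos(2017)]{Roos2017}
Roos, B. (2017).
Refined total variation bounds in the multivariate and compound Poisson approximation.
\textit{ALEA Lat.\ Am.\ J.\ Probab.\ Math.\ Stat.} \textbf{14}, 337--360.

\bibitem[Schrijver(1998)]{Schrijver}
Schrijver, A. (1998).
Counting 1-factors in regular bipartite graphs.
\textit{J.\ Combin.\ Theory Ser.\ B} \textbf{72}, 122--135.

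\end{thebibliography}

\end{document}
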